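# The Cost of a Rough Initial Estimate in Two-Step Density Modeling

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dasgupta, Pati and Srivastava estimate a density by warping an initial estimate, with the warp chosen from a sieve by penalized likelihood. They state a convergence rate that does not depend on the initial estimate. We determine the best rate this scheme can attain. Let the initial estimate and the true density be periodic, lie between $1/2$ and $2$, and range over Hölder balls of orders $s\ge1$ and $\beta>0$. Consider all penalties on the Fourier sieve of degree $J$ that depend on neither the sample nor the initial estimate. The smallest worst-case Hellinger risk from $n$ observations has exact order

$$J^{-\min(s,\beta)}+n^{-\frac{\beta}{2\beta+1}}+n^{-\frac{s}{2s+1}}\min\{1,n/J\}^{\frac1{4s+2}}.$$

For $\beta>s$, the risk therefore stalls at $n^{-s/(2s+1)}$ and falls again only when parameters outnumber observations. The reason is a trade-off that holds for every family of warps and every such penalty: passing this rate requires overfitting the sample. For a uniform true density, we prove a similar barrier when the initial estimate is a wrapped Gaussian kernel estimate computed from the same data.

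*Key words and phrases:* cyclical monotonicity; density estimation; lower bound; overfitting; penalized likelihood; sieve estimation; warped density

## 1. Introduction

A two-step density estimator starts from a cheap initial estimate $f$ and then corrects it. The method is most useful if the first step can be taken with little care. This paper measures how much of a poor first step can be repaired by a likelihood-based warp.

### 1.1 Warping Approaches to Density Estimation

Dasgupta, Pati and Srivastava (2017), henceforth DPS, replace $f$ by $(f\circ\gamma)\dot\gamma$, where $\gamma$ is an increasing map of $[0,1]$. They expand $\sqrt{\dot\gamma}$ in a truncated basis and maximize the likelihood, possibly with an AIC penalty. For a true density of smoothness $\beta$, their Theorem 1 states the Hellinger rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$, using about $n^{1/(2\beta+1)}$ basis elements. They ask only that $f$ be positive and Lipschitz, and remark that $f$ affects only the constants.

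Penalized likelihood over diffeomorphisms was studied earlier by Anderes and Coram (2012), and later by Irons et al. (2022) and Wang and Marzouk (2022). The last of these is closest to our work. It obtains minimax rates without a logarithm when the reference density $f$ is as smooth as the truth. Its general bound, Theorem 3.2, allows a Lipschitz reference but contains an approximation error.

These are upper bounds. When $f$ is rough, the exact warp is rough too, so the approximation step of DPS fails. This does not settle the attainable rate. The roughness of $f$ is known without error, and a richer sieve or a better penalty might remove it at no statistical cost.

### 1.2 Exact Limits of the Second Step

We allow every penalty that is fixed before $f$ and the sample are seen, and obtain three results.

1. **Necessity of Overfitting.** Fix any continuous positive true density. Suppose the squared Hellinger risk is below $ck/n$ for all $f$ in a Hölder ball of order $s\ge1$, where $k_0\le k\le cn^{1/(2s+1)}$. Then, for some $f$, the fitted log-density exceeds the true one at the observations by at least $ck^{-s}$, in the sense of (2.2) below (Theorem 1). A version also holds for a generic fixed $f$ (Theorem 2).

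2. **Exact Risk for Every Sieve Dimension.** For periodic Hölder classes and the Fourier sieve, the best risk is the one in the abstract (Theorem 3). For example, if $s=1$ and $\beta=2$, the minimax rate is attainable exactly when $J\gtrsim n^{7/5}$, whereas DPS prescribe $J\asymp n^{1/5}$. The upper bound comes from maximum likelihood under a *one-sided* smoothness constraint.

3. **Kernel Initial Estimates.** Let the truth be uniform, and let $f$ be a wrapped Gaussian kernel estimate from the same sample, with deterministic bandwidth of order $n^{-1/5}$. Then no penalty on a Fourier sieve of degree $O(n)$ improves on the rate $n^{-2/5}$ (Theorem 4).

Several ideas have precedents in other models.

- Celentano and Montanari (2019) prove lower bounds over classes of convex penalties in linear regression.
- Feldman (2020) and Cheng, Duchi and Kuditipudi (2022) show that memorizing the data can be necessary.
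- Belkin, Rakhlin and Tsybakov (2018) and Haas et al. (2023) show that narrow spikes at the data can be harmless. Belkin et al. (2019) describe a second descent of the risk in overparameterized models.
- Our trade-off resembles the bias–variance bounds of Derumigny and Schmidt-Hieber (2020).

Our lower bound cannot come from hypothesis testing, since it holds at a single true density. We use instead the fact that a penalty cancels when optimality inequalities are summed around a cycle. This is cyclical monotonicity (Rockafellar, 1966; Rochet, 1987). The new ingredient is a closed path of samples and initial estimates along which every sample has exactly the correct law.

Section 2 sets up the framework, Section 3 states the rates, and Section 4 treats kernel initial estimates. The longer proofs are in Section 5 (Supplementary Materials).

## 2. Framework

Let $X_1,\dots,X_n$ be independent with a continuous positive density $p_0$ on $[0,1]$. Write $P_0$ and $F$ for the distribution functions of $p_0$ and $f$, and $\mathbb P_n$ for the empirical measure. The Hellinger distance is $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, so that $\|p-p'\|_1\le2h(p,p')$.

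For $a>0$, let $\mathcal C^a$ be the Banach space of 1-periodic functions with $\lceil a\rceil-1$ derivatives, the last being Hölder of order $a+1-\lceil a\rceil$. Thus $\mathcal C^1$ consists of the Lipschitz functions. Fix $L>0$ and put

$$\mathscr H^a=\Big\{f\in\mathcal C^a:\ \textstyle\int f=1,\ \ \tfrac12\le f\le2,\ \ \|f-1\|_{\mathcal C^a}\le L\Big\}.$$

Throughout, $s\ge1$, $\beta>0$ and $m=\min(s,\beta)$. Unless stated otherwise, constants depend only on $s,\beta,L$.

Let $\mathcal T_K$ be the real trigonometric polynomials of degree at most $K$. Let $\kappa_K$ be the Fejér kernel, with Fourier coefficients $(1-|\xi|/K)_+$. Let $V_K=2\kappa_{2K}-\kappa_K$ be the de la Vallée Poussin kernel, and write $V_Ku$ for $V_K*u$. We use these standard facts (Zygmund, 1959):

- $V_K$ fixes $\mathcal T_K$ and maps into $\mathcal T_{2K}$.
- $\|V_K\|_1\le3$ and $\|V_K\|_2\le2\sqrt K$.
- $\kappa_K(x)+|V_K(x)|\le CK/(1+K^2x^2)$ for $|x|\le1/2$.
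- $\|V_Ku-u\|_\infty\le C_aK^{-a}\|u\|_{\mathcal C^a}$.

### 2.1 Penalized Warps

Let $\Gamma$ be the set of continuously differentiable increasing bijections of $[0,1]$. We allow $\dot\gamma$ to have zeros. Write $(f,\gamma)=(f\circ\gamma)\dot\gamma$. The exact warp is $\gamma_0=F^{-1}\circ P_0$, for which $(f,\gamma_0)=p_0$. With $2J$ Fourier basis elements, the sieve of DPS is

$$\Gamma_J=\Big\{\gamma\in\Gamma:\ \dot\gamma=q^2,\ \ q\in\mathcal T_J,\ \ \textstyle\int q>1/\sqrt2\Big\}.$$

The last condition is their bound $\pi/4$ on the length of the tangent vector.

A *penalty* is any function $\lambda:\Gamma\to\mathbb R\cup\{+\infty\}$. It may depend on $n$ and on the smoothness classes, but not on $f$ or the sample. A *penalized warp* consists of a penalty and, for each $f$, a measurable function $\hat\gamma$ of the sample at which

$$\ell(\gamma)-\lambda(\gamma),\qquad \ell(\gamma)=\sum_{i=1}^n\log(f,\gamma)(X_i),\tag{2.1}$$

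is almost surely finite and within $1$ of its supremum. The density estimate is $(f,\hat\gamma)$.

This covers global likelihood maximization over any sieve, with any roughness penalty, and with the dimension selected by AIC or BIC. Some restriction on the use of $f$ is needed for the question to make sense. A sieve of the form $\{F^{-1}\circ\gamma\}$ would simply discard the first step.

**Proposition 1.** *Let $f$ be a positive Lipschitz density, $\gamma\in\Gamma$ and $p=(f,\gamma)$. Then*

$$\|\gamma-\gamma_0\|_\infty\le Ch(p,p_0),\qquad C^{-1}h(\dot\gamma,\dot\gamma_0)\le h(p,p_0)\le Ch(\dot\gamma,\dot\gamma_0),$$

*where $C$ depends only on a lower bound and a Lipschitz constant for $f$.*

**Proof:** The distribution functions of $p$ and $p_0$ are $F\circ\gamma$ and $F\circ\gamma_0$. Hence $\|\gamma-\gamma_0\|_\infty\le h(p,p_0)/\min f$. Likewise $\|\gamma-\gamma_0\|_\infty\le h(\dot\gamma,\dot\gamma_0)$. Now write

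$$\sqrt p-\sqrt{p_0}=\sqrt{f\circ\gamma}\,\big(\sqrt{\dot\gamma}-\sqrt{\dot\gamma_0}\big)+\big(\sqrt{f\circ\gamma}-\sqrt{f\circ\gamma_0}\big)\sqrt{\dot\gamma_0}.$$

The last term has $L^2$ norm at most $C\|\gamma-\gamma_0\|_\infty$, which gives both comparisons. $\Box$

### 2.2 Overfitting in a Finite-Dimensional Sieve

We measure the overfitting of a density $p$ by its *in-sample excess*

$$\Delta(p)=\frac1n\sum_{i=1}^n\log_+\frac{p(X_i)}{p_0(X_i)},\qquad\log_+=\max(\log,0).\tag{2.2}$$

We abbreviate $h(p,p_0)$ and $\Delta(p)$ to $h$ and $\Delta$. Within $\Gamma_J$, the excess can be much larger than the Hellinger error only when $J\gg n$.

**Proposition 2.** *Let $f,p_0\in\mathcal C^1$ be positive densities and $N=\max(2J,n)$. There is a random variable $\Xi$ with $E\Xi^2\le C$ such that every $(f,\gamma)$ with $\gamma\in\Gamma_J$ satisfies*

$$\Delta\le\Xi\sqrt{N/n}\,(h+1/N).$$

*Both $\Xi$ and $C$ depend on $f$ and $p_0$ only through lower bounds and Lipschitz constants.*

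**Proof:** The function $\Phi(x)=x^2/(1+|x|)$ is even and convex, and $\Phi(ax)\le a^2\Phi(x)$ for $a\ge1$. For $x\ge0$ and $y$ in a compact subset of $(0,\infty)$,

$$\Phi(x-y)\asymp(\sqrt x-\sqrt y)^2\ge c\log_+^2(x/y).$$

Put $v=\dot\gamma-V_N\dot\gamma_0\in\mathcal T_{2N}$. Since $\dot\gamma_0=p_0/(f\circ\gamma_0)\in\mathcal C^1$, Proposition 1 gives

$$\int\Phi(v)\le C(h+1/N)^2,\qquad \log_+\frac{(f,\gamma)}{p_0}\le C\big(h+1/N+\sqrt{\Phi(v)}\big).$$

As $v=V_{2N}v$, Jensen's inequality gives $\Phi(v)\le9\,|V_{2N}|*\Phi(v)$. Split $[0,1]$ into $N$ equal cells $I_j$, containing $n_j$ observations. The kernel bound yields $\sum_j\sup_{I_j}\Phi(v)\le CN\int\Phi(v)$. By Cauchy–Schwarz,

$$\mathbb P_n\sqrt{\Phi(v)}\le\frac Cn\Big(\sum_jn_j^2\Big)^{1/2}\sqrt N\,(h+1/N).$$

Finally, $E\sum_jn_j^2\le n+n^2\|p_0\|_\infty/N\le Cn$. Take $\Xi=C\{1+(\sum_jn_j^2/n)^{1/2}\}$. $\Box$

## 3. Asymptotic Analysis and Exact Convergence Rates

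As in the analysis of DPS, the initial estimate is nonrandom in this section. The first result puts no restriction on the family of warps.

**Theorem 1.** *There are $c\in(0,1)$ and $k_0$, depending only on $s$ and $L$, with the following property. For every continuous positive $p_0$, every penalized warp, and every integer $k$ with $k_0\le k\le cn^{1/(2s+1)}$, some $f\in\mathscr H^s$ satisfies*

$$Eh^2\ge c\,k/n\qquad\text{or}\qquad E\Delta\ge c\,k^{-s}.$$

The penalty may even be chosen with knowledge of $p_0$. The unfavorable $f$ in Theorem 1 may change with $n$, but the exponent $s/(2s+1)$ cannot be improved for a typical fixed $f$ either.

**Theorem 2.** *Fix a continuous positive $p_0$, a sequence of penalized warps, and a positive sequence $\rho_n=o(n^{-s/(2s+1)})$. In the Baire space of positive densities in $\mathcal C^s$, the set of $f$ for which $h+\Delta=O_P(\rho_n)$ is meagre. If also $p_0\in\mathcal C^1$ and $\hat\gamma\in\Gamma_{J_n}$ with $J_n=O(n)$, then the set of $f$ for which $h=O_P(\rho_n)$ is meagre.*

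Take $s=1$, $p_0\equiv1$ and any $\beta>1$. The rate stated by DPS then fails for a generic positive Lipschitz $f$, so their approximation bound must be read as an additional assumption. No other penalty and no other degree $J_n=O(n)$ restores the rate.

For upper bounds, write $w=\log\dot\gamma$ and define

$$\mathcal S_K=\{\gamma\in\Gamma_K:\|w\|_\infty\le2\},\qquad \mathcal S_{J,K}=\{\gamma\in\mathcal S_J:\ w\le V_Kw+C_1K^{-s}+K/n\}.$$

Maximum likelihood over either set, to within $1$, is a penalized warp. In the second set, $w$ lies below a smooth ceiling and can reach it by narrow spikes at the observations. The Jacobian term of the likelihood then sees only the low frequencies of $w$. The high frequencies remain free to cancel the roughness of $f$.

**Lemma 1.** *There are constants $C,C_1,C_2,K_0$ such that, for all $f\in\mathscr H^s$ and $p_0\in\mathscr H^\beta$:*

*(a) if $K_0\le K\le n$, maximum likelihood over $\mathcal S_K$ satisfies $Eh^2\le C(K^{-2m}+K/n)$;*

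*(b) if $\beta\ge s$, $K_0\le K\le2n^{1/3}$ and $J\ge C_2n$, maximum likelihood over $\mathcal S_{J,K}$ satisfies*

$$Eh^2\le C\big(K^{-2\beta}+K/n+K^{-2s}n/J\big).$$

Part (a) is a bound of known type (compare Wang and Marzouk, 2022). Part (b) is the new construction. It also shows that Theorem 1 is sharp when $p_0\in\mathscr H^\beta$, $\beta>s$ and $k\ge n^{1/(2\beta+1)}$. Indeed, decrease $c$ and increase $k_0$ if necessary, and take $K=k$ and $J=\lceil n^2/k^{2s+1}\rceil$. Then part (b) and Proposition 2 give both $Eh^2\le Ck/n$ and $E\Delta\le Ck^{-s}$.

Now define

$$\mathcal R(n,J)=\inf\ \sup_{f\in\mathscr H^s,\ p_0\in\mathscr H^\beta}(Eh^2)^{1/2},$$

where the infimum is over all penalized warps with $\lambda=+\infty$ outside $\Gamma_J$.

**Theorem 3.** *Let $s\ge1$ and $\beta>0$. For all sufficiently large $n$, uniformly in $J\ge1$,*

$$\mathcal R(n,J)\asymp J^{-m}+n^{-\frac\beta{2\beta+1}}+n^{-\frac s{2s+1}}\min\{1,n/J\}^{\frac1{4s+2}}.\tag{3.1}$$

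For $\beta>s$, put $J_*=n^{2-(2s+1)/(2\beta+1)}$. There are four regimes.

| Degree of the sieve | Order of the best risk |
|---|---|
| $J\le n^{1/(2s+1)}$ | $J^{-s}$ |
| $n^{1/(2s+1)}\le J\le n$ | $n^{-s/(2s+1)}$ |
| $n\le J\le J_*$ | $n^{-s/(2s+1)}(n/J)^{1/(4s+2)}$ |
| $J\ge J_*$ | $n^{-\beta/(2\beta+1)}$ |

For Lipschitz initial estimates, the two middle rates are $n^{-1/3}$ and $(nJ)^{-1/6}$. The estimators in Lemma 1 use $s,\beta,L$, and we make no claim about their computational cost.

## 4. Extension to Kernel Initial Estimates

In their experiments, DPS warp a kernel estimate computed from the same observations. Such an estimate is smooth, but its sampling noise acts like roughness at the scale of the bandwidth. Hjort (2026) shows that the parametric correction of Efron and Tibshirani leaves the leading variance of a kernel estimate unchanged. The next result concerns arbitrary penalized warps, in a periodic setting.

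**Theorem 4.** *Let $p_0\equiv1$ and $f(x)=n^{-1}\sum_i\phi(x-X_i)$, where $\phi$ is the wrapped $N(0,\tau_n^2)$ density. Assume that $\tau_n$ is deterministic, $\tau_n\to0$ and $n\tau_n^3\to\infty$. There is an absolute $c>0$ such that every sequence of penalized warps of this $f$, measurable in the sample, satisfies*

$$\liminf_nP\big\{h+\Delta\ge c(n\tau_n)^{-1/2}\big\}\ge c.$$

*If moreover $\tau_n\asymp n^{-1/5}$ and $\hat\gamma\in\Gamma_{J_n}$ with $J_n=O(n)$, then $h$ is not $o_P(n^{-2/5})$.*

The uniform density belongs to every Hölder class. So with this bandwidth and such a sieve, extra smoothness of the truth cannot yield a uniform rate better than $n^{-2/5}$.

---

**SUPPLEMENTARY MATERIALS**

## 5. Theoretical Results

### 5.1 A closed path of samples

In this subsection $p_0\equiv1$ and constants are absolute. Fix integers $k\ge1$ and $M\ge2$, and put

$$\delta=\sqrt{k/n},\qquad r=\lfloor1/\delta\rfloor.$$

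Assume $r\ge\max(M,r_0)$ for a large constant $r_0$. Then $n\delta/2\le kr\le n\delta$ and $n\delta^2=k$. We construct samples $X^t$ indexed by $t\in\mathbb Z/M\mathbb Z$.

**Counts.** Divide $[0,1]$ into $k$ equal blocks, and draw counts $(N_j)$ from the multinomial law with $n$ trials and equal probabilities. Call block $j$ *regular* if $|N_j-n/k|\le n/(2k)$. By Stirling's formula, there is an absolute $\pi_0\in(0,1)$ such that, for every regular block, $\mathrm{Bin}(N_j,1/2)$ dominates $\pi_0$ times the uniform law on $\lfloor N_j/2\rfloor+\{-r,\dots,r-1\}$. Declare each regular block *active* with probability $\pi_0$, independently.

**Phases.** Independently for each block, draw $\theta_j$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$ and $\alpha_j$ uniformly from $[0,1)$. Let $\sigma_j=\operatorname{sign}\cos2\pi\alpha_j$ and $T(x)=1-4\operatorname{dist}(x,\mathbb Z)$. Define

$$a_j(t)=\sin2\pi(\theta_j+\sigma_jt/M),\qquad z_j(t)=T(\theta_j+\sigma_jt/M+\alpha_j).$$

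For fixed $t$, the variable $\theta_j+\sigma_jt/M$ modulo $1$ is independent of $\alpha_j$. Hence $z_j(t)$ is uniform on $[-1,1]$ and independent of $a_j(t)$.

In an active block, put $Z_j(t)=\lfloor N_j/2\rfloor+\lfloor rz_j(t)\rfloor$. In any other block, let $Z_j(t)$ be constant in $t$, drawn independently from the law that makes $Z_j(t)\sim\mathrm{Bin}(N_j,1/2)$ given the counts. Let $\mathcal D$ be the $\sigma$-field of all variables drawn so far.

**Points.** Attach to each half-block an independent list of independent uniform points in it. In block $j$, the sample $X^t$ consists of the first $Z_j(t)$ points of the left list and the first $N_j-Z_j(t)$ points of the right list. Arrange $X^t$ in an independent uniformly random order, and let $\mathcal A_t=\sigma(\mathcal D,X^t)$.

The construction has three properties.

**(P1)** For each $t$, $X^t$ is an i.i.d. uniform sample, independent of $(a_j(t))_{j\le k}$.

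**(P2)** From $t$ to $t+1$, each half-block loses or gains an $\mathcal A_t$-measurable number of points, at most $4r/M+1\le5r/M$. Given $\mathcal A_t$, the deleted points are a uniformly random subset of at least $n/(8k)$ points, and the inserted points are uniform on their half-block.

**(P3)** With probability at least $1-C/k-C/r^2$, at least $\pi_0k/4$ blocks are active.

For (P3), a block is irregular with probability at most $4/r^2$. So at least half the blocks are regular, except with probability $8/r^2$. Now apply Chebyshev's inequality to the number of active blocks.

Let $\nu_t$ be the counting measure of $X^t$ minus $n$ times Lebesgue measure. Let $B_t(x)=\nu_t[0,x]$, extended periodically.

**Lemma 2.** *Let $0<\eta<1/2$ and $\delta\le A\le\eta^2/k$. Let $f_t$ be smooth positive densities and $\gamma_t\in\Gamma$, both $\mathcal A_t$-measurable. Suppose that, for one penalty $\lambda$ and every $t$, the criterion (2.1) for $(f_t,X^t)$ is almost surely finite at $\gamma_t$ and within $2$ of its supremum.*

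*Write $h_t,\Delta_t$ for the errors of $p_t=(f_t,\gamma_t)$ on $X^t$, and put $\Lambda_t=\log(f_{t+1}/f_t)$. Let $G_t\in\mathcal A_t$ and $G=\bigcap_tG_t$. Assume that, for every $t$,*

$$E[h_t^2;G_t]\le\eta^2\delta^2,\qquad E[\Delta_t;G_t]\le\eta A,\tag{5.1}$$

*and that, on $G$,*

$$\|F_t-\mathrm{id}\|_\infty\le C_0\eta^2/k,\qquad\|\Lambda_t\|_\infty+\|\Lambda_t'\|_\infty/k\le C_0A/M.\tag{5.2}$$

*Then $W=\sum_t\{\nu_{t+1}(\Lambda_t)+n\int f_t\Lambda_t\}$ satisfies*

$$P\big(G\cap\{W>2M+\sqrt\eta\,nA\delta\}\big)\le C\sqrt\eta,$$

*where $C$ depends only on $C_0$.*

**Proof:** Let $\ell_t$ be the log-likelihood for $(f_t,X^t)$. Then

$$\ell_{t+1}(\gamma_t)-\lambda(\gamma_t)\le\ell_{t+1}(\gamma_{t+1})-\lambda(\gamma_{t+1})+2.$$

Summing around the cycle cancels the penalty and gives $\sum_t\{\ell_{t+1}(\gamma_t)-\ell_t(\gamma_t)\}\le2M$. Each summand equals

$$n\int\Lambda_t\circ\gamma_t+\nu_{t+1}(\Lambda_t\circ\gamma_t)-\sum_{\rm deleted}\log p_t+\sum_{\rm inserted}\log p_t.\tag{5.3}$$

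We treat these four terms in turn. Put $\zeta=\eta nA\delta/M$.

*First term.* A change of variables gives $\int f_t\Lambda_t=\int p_t\,(\Lambda_t\circ\gamma_t)$. The first term thus differs from $n\int f_t\Lambda_t$ by at most $2n\|\Lambda_t\|_\infty h_t$. The expectation of this difference on $G$ is at most $C\zeta$.

*Second term.* Integration by parts gives $\nu_{t+1}(\Lambda_t\circ\gamma_t)=-\int\Lambda_t'\,(B_{t+1}\circ\gamma_t^{-1})$. Since $\|\gamma_t^{-1}-\mathrm{id}\|_\infty=\|\gamma_t-\mathrm{id}\|_\infty$,

$$|\nu_{t+1}(\Lambda_t\circ\gamma_t-\Lambda_t)|\le\|\Lambda_t'\|_\infty\,\Omega(\|\gamma_t-\mathrm{id}\|_\infty),$$

where

$$\Omega(\rho)=\int_0^1\sup_{|u|\le\rho}|B_{t+1}(y+u)-B_{t+1}(y)|\,dy.$$

Let $\rho_0=\eta^2/k\ge\delta$. The triangle inequality and periodicity give $\Omega(\rho)\le2(1+\rho/\rho_0)\Omega(\rho_0)$. Doob's inequality for the martingale $B_{t+1}(u)/(1-u)$, with invariance under rotation and reflection, gives $E\Omega(\rho_0)^2\le Cn\rho_0$.

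Since $F_t\circ\gamma_t$ is the distribution function of $p_t$, we have $\|\gamma_t-\mathrm{id}\|_\infty\le C_0\rho_0+h_t$ on $G$. Cauchy–Schwarz and (5.1) now give

$$E\big[|\nu_{t+1}(\Lambda_t\circ\gamma_t-\Lambda_t)|;G\big]\le C\frac{kA}M\sqrt{n\rho_0}=C\zeta.$$

*Third term.* By (P2), given $\mathcal A_t$, each point is deleted with probability at most $40kr/(nM)$. Hence $E[\sum_{\rm deleted}\log_+p_t;G_t]\le40\zeta$.

*Fourth term.* Given $\mathcal A_t$, the inserted points have intensity at most $10n\delta/M$. The set $H_t=\{p_t<1/4\}$ has measure at most $4h_t^2$. So the probability that $G_t$ holds and a point is inserted in $H_t$ is at most

$$40\eta^2n\delta^3/M=40\eta^2k\delta/M\le40\eta^4/M.$$

Outside $H_t$ we have $\log p_t\ge-4|1-\sqrt{p_t}|$, and

$$E\Big[\sum_{\rm inserted}4|1-\sqrt{p_t}|;G_t\Big]\le40\eta n\delta^2/M\le40\zeta.$$

Now sum (5.3) over $t$. On $G$, outside an event of probability at most $40\eta^4$, we obtain $W\le2M+Y$, where $Y\ge0$ and $E[Y;G]\le C\eta nA\delta$. Markov's inequality completes the proof. $\Box$

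### 5.2 Proof of Theorems 1 and 2

Fix a smooth function $\psi$ with compact support in $(0,1)$, such that $|\psi|\le1$, $\psi(1-x)=-\psi(x)$ and $\mu=2\int_0^{1/2}\psi>0$. Put $\psi_j(x)=\psi(kx-j+1)$. Let $\mathscr G$ be the finite set of densities

$$g\propto\exp\Big(A\sum_{j=1}^ka_j\psi_j\Big),\qquad a_j\in\{\sin(2\pi i/M):i\in\mathbb Z\}.$$

If $A=ak^{-s}$ with $a\le1$, then $\|g-1\|_{\mathcal C^s}\le C_sa$ for all $g\in\mathscr G$.

**Lemma 3.** *There are absolute constants $\eta\in(0,1/2)$ and $k_0$ with the following property. Let $p_0\equiv1$, $k\ge k_0$, $\delta\le A\le\eta^2/k$ and $M=\lceil A/(\eta\delta)\rceil$. Consider any penalized warp, with tolerance $2$ in place of $1$. Then there are no events $G_g$, determined by the sample, such that for every initial estimate $g\in\mathscr G$,*

$$P(G_g^c)\le\frac1{4M},\qquad E[h^2;G_g]\le\eta^2\delta^2,\qquad E[\Delta;G_g]\le\eta A.$$

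**Proof:** Suppose such events exist. For large $k_0$ we have $1/\eta\le M\le2\eta/(k\delta)\le r$ and $r\ge k\ge r_0$, so Section 5.1 applies.

Let $f_t\in\mathscr G$ have coefficients $a_j(t)$, and let $\gamma_t$ be the warp fitted to $(f_t,X^t)$. Put $G_t=\{X^t\in G_{f_t}\}$. By (P1), condition (5.1) holds and $P(G)\ge3/4$. Since $\|f_t-1\|_\infty\le CA$ and $|a_j(t+1)-a_j(t)|\le2\pi/M$, condition (5.2) holds with an absolute $C_0$.

We show that $W$ is large. First, $\int f_te^{\Lambda_t}=1$ implies $\int f_t\Lambda_t\ge-C(A/M)^2$. Therefore

$$\sum_tn\int f_t\Lambda_t\ge-C\eta nA\delta.$$

Next, $\nu_t$ annihilates constants, so

$$\sum_t\nu_{t+1}(\Lambda_t)=A\sum_jS_j,\qquad S_j=\sum_t\{a_j(t+1)-a_j(t)\}\,\nu_{t+1}(\psi_j).$$

In an inactive block the sum telescopes and $S_j=0$. In an active block, given $\mathcal D$, the variable $\nu_t(\psi_j)$ has mean $\mu(2Z_j(t)-N_j)=2\mu rz_j(t)+O(1)$ and variance at most $N_j\le Cr^2$.

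The coefficient of $\cos2\pi x$ in the Fourier series of $T$ is $8/\pi^2$. Comparing a Riemann–Stieltjes sum with its integral gives

$$\begin{aligned}\sum_tz_j(t+1)\{a_j(t+1)-a_j(t)\}&=\sigma_j\int_0^1T(u+\alpha_j)\,d(\sin2\pi u)+O(1/M)\\&=\frac8\pi|\cos2\pi\alpha_j|+O(1/M).\end{aligned}$$

This is the purpose of the construction: $a_j(t)$ and $z_j(t)$ are independent at each time, yet their joint path encloses positive area.

Condition on the counts and on the set of active blocks. The $S_j$ are then independent. For small $\eta$ and large $k_0$, those of active blocks have mean at least $2\mu r$. Their second moments are at most $Cr^2$, because $\sum_t|a_j(t+1)-a_j(t)|\le4$. By (P3) and Chebyshev's inequality, there is an absolute $c_1>0$ such that

$$P\{W\ge(c_1-C\eta)nA\delta\}\ge1-C/k.$$

Also $2M\le4nA\delta/(\eta k)$. Choose $\eta$ small and then $k_0$ large. The event in Lemma 2 then has probability at least $1/2>C\sqrt\eta$, a contradiction. $\Box$

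**Reduction to the uniform density.** Let $p_0$ and $f_*$ be continuous positive densities. For $\gamma\in\Gamma$, put $\tilde\gamma=F_*\circ\gamma\circ P_0^{-1}$ and $\tilde\lambda(\tilde\gamma)=\lambda(\gamma)$. If $f=(g,F_*)$, then

$$(f,\gamma)/p_0=(g,\tilde\gamma)\circ P_0.$$

So a penalized warp of $(g,F_*)$ based on $(X_i)$ gives a penalized warp of $g$ based on the uniform sample $(P_0(X_i))$. The values of $h$ and $\Delta$ are the same. Hence Lemma 3 holds for every $p_0$, with the initial estimates $(g,F_*)$, $g\in\mathscr G$.

**Proof of Theorem 1.** Take $f_*\equiv1$ and $A=ak^{-s}$, with $a\le\eta^2$ so small that $\mathscr G\subset\mathscr H^s$. Since $s\ge1$, we have $A\le\eta^2/k$. The condition $\delta\le A$ reads $k^{2s+1}\le a^2n$. Apply Lemma 3 with every $G_g$ equal to the whole sample space. $\Box$

**Proof of Theorem 2.** Choose $\rho_n'$ with $\rho_n=o(\rho_n')$ and $\rho_n'=o(n^{-s/(2s+1)})$. Put $M_0=\lceil2/\eta\rceil$ and

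$$D_l=\{f:\ P(h+\Delta>\rho_n')\le1/(4M_0)\ \text{ for all }n\ge l\}.$$

Every $f$ with $h+\Delta=O_P(\rho_n)$ lies in some $D_l$. It suffices to show that each $D_l$ is nowhere dense.

Suppose $D_l$ is dense in an open ball centered at $f_*$. We have $\|(g,F_*)-f_*\|_{\mathcal C^s}\le C(f_*)\|g-1\|_{\mathcal C^s}$. So we can fix $a\le\eta^2$ such that, with $A=ak^{-s}$, all $(g,F_*)$ with $g\in\mathscr G$ lie in this ball. Take $k=\lfloor(a^2n)^{1/(2s+1)}\rfloor$. For large $n\ge l$,

$$k\ge k_0,\qquad\delta\le A\le2\delta,\qquad M\le M_0,\qquad\rho_n'+1/n\le\eta\delta.$$

For each $g\in\mathscr G$, choose $f_g\in D_l$ with $\|\log f_g-\log(g,F_*)\|_\infty\le1/(2n)$. Replacing $f_g$ by $(g,F_*)$ changes every log-likelihood by at most $1/2$. It changes each of $h$ and $\Delta$ by at most $1/n$.

The warp fitted to $f_g$ is therefore within $2$ of optimal for $(g,F_*)$. The events $G_g=\{h+\Delta\le\rho_n'\}$, computed with $f_g$, now contradict Lemma 3.

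For the last assertion, Proposition 2 shows that $h=O_P(\rho_n)$ implies $h+\Delta=O_P(\rho_n+1/n)$. Apply the first assertion to $\rho_n+1/n$. $\Box$

### 5.3 Proof of Lemma 1

We first construct the spikes. The functions $b_l$ in the proof are the familiar leverage functions of subspaces. They let us avoid any assumption on the spacing of the observations.

**Lemma 4.** *Let $K\le n\le J$, $J\ge6$ and $N=\lfloor J/6\rfloor$. Suppose that each of the $K$ equal cells $I_1,\dots,I_K$ of $[0,1]$ contains at most $3n/K$ observations. Then there is $b\in\mathcal T_{3N}$ such that, for all $i$ and $j$,*

$$0\le b\le1,\qquad1-b(X_i)\le CK/J,\qquad\int_{I_j}b\le\frac{Cn}{KJ}.$$

**Proof:** Let $R_x\in\mathcal T_N$ represent evaluation at $x$, so that $\|R_x\|_2^2=2N+1$. Let $\tilde I_l$ be the union of $I_l$ and its two cyclic neighbors. Let $\Pi_l$ be the orthogonal projection onto the span of $\{R_{X_i}:X_i\in\tilde I_l\}$, and put

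$$b_l(x)=\|\Pi_lR_x\|_2^2/(2N+1).$$

Then $0\le b_l\le1$, and $b_l(X_i)=1$ for $X_i\in\tilde I_l$. The numerator is the sum of squares of an orthonormal basis of the span. Hence $b_l\in\mathcal T_{2N}$ and $\int b_l\le9n/\{K(2N+1)\}$.

The functions $\chi_l=\kappa_N*1_{I_l}\in\mathcal T_N$ are nonnegative and sum to one. For every $x$,

$$\sum_{l:\,x\notin\tilde I_l}\chi_l(x)\le\int_{1/K\le|y|\le1/2}\kappa_N(y)\,dy\le CK/J.$$

Put $b=\sum_l\chi_lb_l$. The first two claims follow at once. For the third, at most three sets $\tilde I_l$ contain $I_j$. These contribute at most $Cn/(KJ)$ to $\int_{I_j}b$, and the others contribute at most $C/J$. $\Box$

We turn to Lemma 1. Put $w_0=\log\dot\gamma_0$ and $q_0=e^{w_0/2}$. The identity $\dot\gamma_0=p_0/(f\circ\gamma_0)$ and the chain rule give

$$\|w_0\|_\infty\le\log4<2,\qquad\|w_0\|_{\mathcal C^m}+\|q_0\|_{\mathcal C^m}\le C.$$

Also $\int q_0\ge4/5>1/\sqrt2$, because $\sqrt x\ge2(1+x)/5$ on $[1/4,4]$.

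We treat both parts together. Let $\mathcal S$ be the sieve, and let $\epsilon^2$ be the claimed bound without its constant. Let $Q$ be the identity in (a) and $V_K$ in (b). For $\gamma\in\mathcal S$, define

$$d(\gamma)=\|w-w_0\|_2,\qquad\mathcal L(\gamma)=\mathbb P_n\big[\log f\circ\gamma-\log f\circ\gamma_0+Q(w-w_0)\big].$$

**Step 1: the mean of $\mathcal L$.** Let $\mathrm{KL}(\gamma)=\int p_0\log\{p_0/(f,\gamma)\}$. All densities involved are bounded above and below, so Proposition 1 gives $\mathrm{KL}(\gamma)\asymp h^2\asymp d(\gamma)^2$. Since $Q$ is self-adjoint,

$$|E\mathcal L(\gamma)+\mathrm{KL}(\gamma)|=\Big|\int(Qp_0-p_0)(w-w_0)\Big|\le C\epsilon\,d(\gamma).$$

**Step 2: the fluctuations of $\mathcal L$.** For $\rho\ge\epsilon$, let $Z(\rho)$ be the supremum of $|\mathcal L-E\mathcal L|$ over $\{\gamma\in\mathcal S:d(\gamma)\le\rho\}$. We claim that

$$\{EZ(\rho)^4\}^{1/4}\le C\rho\epsilon.\tag{5.4}$$

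We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\varepsilon_i$ be independent random signs. The contraction principle says that applying 1-Lipschitz maps vanishing at $0$ to the coordinates $u_i$ at most doubles the $L^4$ norm of $\sup_u|\sum_i\varepsilon_iu_i|$.

It therefore suffices to bound the Rademacher averages of $\gamma-\gamma_0$, of $V_K(w-w_0)$ in (b), and of $e^{w/2}-q_0$ in (a). We have

$$(\gamma-\gamma_0)(x)=\langle\dot\gamma-\dot\gamma_0,1_{[0,x]}\rangle,\qquad V_Ku(x)=\langle u,V_K(x-\cdot)\rangle.$$

In (a), the polynomial $q$ has no zero and has positive integral. So $e^{w/2}=q\in\mathcal T_K$, and

$$q-q_0=V_K(q-q_0)+(V_Kq_0-q_0).$$

The last term is a fixed function bounded by $C\epsilon$, so it contributes at most $C\epsilon/\sqrt n$. Every other term is an inner product of a vector of norm at most $C\rho$ with a vector $\xi(X_i)$ of norm at most $2\sqrt K$. Expanding the fourth power shows that $\|n^{-1}\sum_i\varepsilon_i\xi(X_i)\|_2$ has $L^4$ norm at most $C\sqrt{K/n}\le C\epsilon$. This proves (5.4).

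Put $\Theta=1+\sup_{j\ge0}Z(2^j\epsilon)/(2^{3j/2}\epsilon^2)$. Summing fourth powers in (5.4) gives $E\Theta^4\le C$. With $\bar d=\max(d,\epsilon)$, the first two steps yield

$$|\mathcal L(\gamma)+\mathrm{KL}(\gamma)|\le C\Theta\,\bar d(\gamma)^{3/2}\epsilon^{1/2}\quad\text{for all }\gamma\in\mathcal S.\tag{5.5}$$

**Step 3: reduction to a competitor.** Suppose there is a possibly random $\gamma^*\in\mathcal S$ with

$$d(\gamma^*)\le C\epsilon,\qquad\mathcal L(\hat\gamma)\ge\mathcal L(\gamma^*)-3\epsilon^2.\tag{5.6}$$

Applying (5.5) at $\hat\gamma$ and $\gamma^*$ gives $\bar d(\hat\gamma)^2\le C\Theta\,\bar d(\hat\gamma)^{3/2}\epsilon^{1/2}$. Thus $h^2\le C\Theta^4\epsilon^2$. Since $h^2\le2$ always, it suffices to prove (5.6) outside an event of probability at most $C\epsilon^2$.

In (a), normalize $V_{\lfloor K/2\rfloor}q_0$ in $L^2$ to obtain $q^*$, and let $\dot\gamma^*=(q^*)^2$. Then $\|q^*-q_0\|_\infty\le CK^{-m}$, so $\gamma^*\in\mathcal S_K$ for large $K_0$. Here $\mathcal L-\ell/n$ does not depend on $\gamma$, and (5.6) follows. This proves (a).

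In (b), put $A=C_1K^{-s}$ and define the gap

$$\mathrm{gap}_\gamma=V_Kw+A+K/n-w.$$

It is nonnegative on $\mathcal S$, and $\mathcal L(\gamma)-\ell(\gamma)/n-\mathbb P_n\mathrm{gap}_\gamma$ does not depend on $\gamma$. So it suffices to find $\gamma^*\in\mathcal S$ with

$$d(\gamma^*)\le C\epsilon,\qquad\mathrm{gap}_{\gamma^*}(X_i)\le2K/n\quad\text{for all }i.\tag{5.7}$$

**Step 4: the competitor in (b).** Since $p_0\le2$, Chernoff's inequality shows that the hypothesis of Lemma 4 fails with probability at most $Ke^{-cn/K}\le CK/n$. Assume it holds, and take $b$ and $N$ from that lemma. The kernel bound for $V_K$ gives

$$\big\|\,|V_K|*b\,\big\|_\infty\le Cn/J.\tag{5.8}$$

Here $m=s$. Choose $C_1$ so that $\|V_Kw_0-w_0\|_\infty\le A/2$, and take $K_0$ large enough that $A\le1$. Let $\mathcal U$ be the set of continuous periodic $u$ with $w_0\le u\le w_0+2A$. For $u\in\mathcal U$, define

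$$\omega(u)=2\log\{(1-b)q_0+be^{u/2}\}.$$

Pointwise, $\omega(w_0)=w_0$ and $0\le\partial\omega/\partial u\le be^A\le3b$. By (5.8), for large $C_2$ the map $u\mapsto V_K\omega(u)+A$ is $\tfrac14$-Lipschitz in the supremum norm. It sends $w_0$ to within $A/2$ of $w_0+A$, so it maps $\mathcal U$ into itself.

Let $u$ be its fixed point and $\omega=\omega(u)$. Then $u\in\mathcal T_{2K}$ and

$$w_0\le\omega\le u=V_K\omega+A,\qquad(u-\omega)(X_i)\le CK/J,$$

$$\|\omega-w_0\|_2\le6A\|b\|_2\le CA\sqrt{n/J}.$$

It remains to replace $e^{\omega/2}$ by a normalized polynomial. Put

$$\tilde q=(1-b)V_Nq_0+b\,V_N(e^{u/2})\in\mathcal T_{5N}\subset\mathcal T_J.$$

The function $q_0$ is Lipschitz, and $\|u'\|_\infty\le CK$ by Bernstein's inequality. Hence $\|\tilde q-e^{\omega/2}\|_\infty\le CK/J$. Let $\dot\gamma^*=\tilde q^2/\|\tilde q\|_2^2$ and $w^*=\log\dot\gamma^*$. Then, uniformly on $[0,1]$,

$$w^*=\omega-2\log\|\tilde q\|_2+O(K/J),\qquad\big|\|\tilde q\|_2-1\big|\le C\big(A\sqrt{n/J}+K/J\big).$$

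Thus $d(\gamma^*)\le C\epsilon$ and $\|w^*-w_0\|_\infty\le C(A+K/J)$. For large $K_0$ and $C_2$, the latter bound gives $\gamma^*\in\mathcal S_J$.

Adding a constant to $w$ does not change the gap, so

$$\mathrm{gap}_{\gamma^*}=u-\omega+K/n+O(K/J).$$

For large $C_2$, this is nonnegative everywhere and at most $2K/n$ at each $X_i$. Hence $\gamma^*\in\mathcal S_{J,K}$ and (5.7) holds. $\Box$

### 5.4 Proof of Theorem 3

**Upper bound.** If $J<K_0$, the bound follows from $h\le\sqrt2$. Assume $J\ge K_0$.

If $\beta\le s$ or $J<C_2n$, use Lemma 1(a) with $K=\min\{J,\lceil n^{1/(2m+1)}\rceil\}$. The risk is at most $C(J^{-m}+n^{-m/(2m+1)})$, which in these cases has the order (3.1).

Otherwise use Lemma 1(b) with

$$K=\big\lceil\max\{n^{1/(2\beta+1)},(n^2/J)^{1/(2s+1)}\}\big\rceil\le2n^{1/3}.$$

Each of its three terms is at most $K/n$. Moreover, $\sqrt{K/n}$ has the order of the sum of the last two terms of (3.1).

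**Lower bound, first term.** Let $N=2J+1$ and $\dot\gamma_0(x)=1+aN^{-m}\cos2\pi Nx$, with $a$ small. If $m=\beta$, take $f\equiv1$ and $p_0=\dot\gamma_0$. If $m=s$, take $p_0\equiv1$ and $f=(\gamma_0^{-1})'$, for which $\|f-1\|_{\mathcal C^s}\le Ca$.

In both cases $\gamma_0$ is the exact warp. Every $\gamma\in\Gamma_J$ has $\dot\gamma\in\mathcal T_{2J}$, so integration against $\cos2\pi Nx$ gives $\|\dot\gamma-\dot\gamma_0\|_1\ge aN^{-m}/2$. Proposition 1 gives $h\ge cJ^{-m}$.

**Lower bound, second term.** Every estimator has worst-case $L^1$ risk at least $cn^{-\beta/(2\beta+1)}$ over $\mathscr H^\beta$. This is the classical minimax bound (Bretagnolle and Huber, 1979). It is proved with compactly supported bumps, which can be added to the uniform density and are then periodic. The same order holds for $h$, because $\|p-p'\|_1\le2h(p,p')$.

**Lower bound, third term.** Let $R$ be the worst-case risk of a penalized warp on $\Gamma_J$. Put $N=\max(2J,n)$ and $k=\lfloor c(n^2/N)^{1/(2s+1)}\rfloor$, with $c$ from Theorem 1.

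If $k<k_0$, the third term is $O(n^{-1/2})$ and is dominated by the second. Otherwise the third term has order $\sqrt{k/n}$. Apply Theorem 1 and Proposition 2 with $p_0\equiv1$. Either $R^2\ge ck/n$, or

$$ck^{-s}\le C\sqrt{N/n}\,R+C/n.$$

Since $k^{-s}\ge n^{-1/2}$, for large $n$ the second alternative gives

$$R\ge c'k^{-s}\sqrt{n/N}\ge c'\sqrt{k/n}.$$

The last step uses $k^{2s+1}\le n^2/N$. $\Box$

### 5.5 Proof of Theorem 4

Use Section 5.1 with $k=\lfloor1/\tau_n\rfloor$, $M=2$ and $A=\delta$. Let $\eta$ be a small absolute constant, chosen below. Since $k^3/n\to0$, we have $\delta\le\eta^2/k$ for large $n$. The kernel estimate from $X^t$ is $f_t=1+\phi*\nu_t/n$. Let $\gamma_t$ be its fitted warp, and put

$$G_t=\{h_t+\Delta_t\le\eta\delta\}\cap\{\|B_t\|_\infty\le\eta^2n/k\}.$$

Then (5.1) holds. The second event has probability tending to one, because $\|B_t\|_\infty=O_P(\sqrt n)$.

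**Verification of (5.2).** We have $\phi*\nu_t=\phi'*B_t$ and $\|\phi^{(i)}\|_1\le Ck^i$ for $i\le2$. So on $G$,

$$\|F_t-\mathrm{id}\|_\infty\le2\eta^2/k,\qquad\|f_t-1\|_\infty\le C\eta^2,\qquad\|f_t'\|_\infty\le Ck.$$

The signed measure $D=\nu_1-\nu_0$ has variation at most $5r$ in each block. Hence $u=f_1-f_0=\phi*D/n$ always satisfies $\|u\|_\infty+\|u'\|_\infty/k\le C\delta$. Since $\Lambda_0=-\Lambda_1=\log(1+u/f_0)$, condition (5.2) holds with an absolute $C_0$. Also $\|\Lambda_0-u\|_\infty\le C\eta^2\delta$ on $G$.

**The size of $W$.** On $G$,

$$W=D(\Lambda_0)-n\int u\Lambda_0\ge U-C\eta^2k,$$

where

$$U=D(u)-n\int u^2=\frac1n\sum_{\xi\in\mathbb Z}\hat\phi(\xi)\{1-\hat\phi(\xi)\}\,|\hat D(\xi)|^2.$$

Here $\hat\phi(\xi)=e^{-2\pi^2\tau_n^2\xi^2}$, so every summand is nonnegative. Thus $0\le U\le D(u)\le Ck$ always.

Take $k/4\le\xi\le k/2$, so that $\hat\phi(\xi)\{1-\hat\phi(\xi)\}\ge c$. Given the counts and the active blocks, the contributions of the blocks to $\hat D(\xi)$ are independent and centered.

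Given $\mathcal D$, the mean contribution of block $j$ is $Z_j(1)-Z_j(0)$ times the difference between the averages of $e^{-2\pi i\xi x}$ over its two halves. That difference has modulus at least $c$. In an active block $z_j(1)=-z_j(0)$, so $Z_j(1)-Z_j(0)$ has second moment at least $cr^2$. By (P3), $E|\hat D(\xi)|^2\ge ckr^2\ge c'n$.

Summing over these $\xi$ gives $EU\ge ck$. Since $0\le U\le Ck$, there is an absolute $c_2>0$ with $P(U\ge c_2k)\ge c_2$.

**Conclusion.** We have $nA\delta=k\to\infty$. For small $\eta$ and large $n$, Lemma 2 gives $P(G\cap\{U\ge c_2k\})\le c_2/2$. Hence $P(G^c)\ge c_2/2$. The samples $X^0$ and $X^1$ have the same law, so $P(G_0^c)\ge c_2/4$. This proves the first assertion.

If $\tau_n\asymp n^{-1/5}$, then $\|f'\|_\infty\le Ck^2\|B_0\|_\infty/n=o_P(1)$. Proposition 2 therefore applies with absolute constants, with probability tending to one. For $J_n=O(n)$, the relation $h=o_P(n^{-2/5})$ would then imply $h+\Delta=o_P(n^{-2/5})$, contradicting the first assertion. $\Box$
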